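# Conditioning by rare sources: the best rate for a positive prior on rational sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample of size $n$ is drawn from a source $p$ with full support on $m\ge3$ letters. The posterior is conditioned on a closed convex set of sources which has an interior point and does not contain $p$. If the prior is a positive pmf on the rational sources, the posterior concentrates on the $L$-projection of $p$. We find the smallest radius of concentration that one such prior can guarantee for all $p$ and all such sets. In the norm given by the Hessian of the $L$-divergence it is asymptotically $\sqrt{(m-2)\log n/n}$. For sets given by $k\le m-2$ moment inequalities it is $\sqrt{k\log n/n}$. An explicit prior attains these radii. Conversely, under any prior with dense atoms, for almost every $p$ and a Baire-generic set with $k$ binding inequalities, the posterior collapses along a subsequence onto a single source at this distance. If $p$ is restricted to be rational, both constants drop by exactly one. Without conditioning, the explicit prior has radius $O(\sqrt{\log\log n/n})$.

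## 1. Introduction

Grendár's Conditional Limit Theorem for Sources ($L$CoLT) [7] gives a probabilistic reason for maximizing the $L$-divergence. If the source is known to lie in a convex set $\mathcal Q$ that conflicts with the data, the posterior concentrates in every fixed ball around the $L$-projection. The conclusion is the same for the uniform prior on $n$-sources and for any fixed, positive pmf on the rational sources. We ask how fast the ball may shrink.

For a flat prior density and a polyhedral $\mathcal Q$, the radius is of order $n^{-1/2}$. We show that no positive pmf on the rational sources can guarantee this order, and we find the exact loss. Suppose that there are $m\ge3$ letters, that the true source has full support, and that $\mathcal Q$ has an interior point and is given by $k\le m-2$ moment inequalities. Then the best squared radius that can be guaranteed is $k\log n/n$. In the static case of [7] it is $(k-1)\log n/n$.

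The lower bounds hold along a subsequence, for sets that are generic in the sense of Baire. The logarithm is caused by the conditioning, since without it an iterated logarithm suffices. It can occur even for a prior with a density: if the prior has lower local dimension at most $\sigma<k$ on a dense set, the best constant for $k$ binding inequalities is $k-\sigma$.

Section 2 fixes notation and Section 3 recalls the known results. Section 4 constructs an optimal prior, proves the converse, and extends both to priors without atoms. Section 5 draws consequences for the choice of a source and for Gibbs conditioning. Related work and borrowed ideas are discussed in the EndNotes.

## 2. Terminology and notation

Let $\mathcal P$ be the set of probability mass functions (pmf's, or sources) on an alphabet $\mathcal X$ of $m\ge3$ letters, and let $\mathcal P^\circ$ consist of those with full support. Write $\mathcal R_n\triangleq\{q\in\mathcal P: nq\in\mathbb Z^m\}$ for the $n$-sources, $\mathcal R\triangleq\bigcup_n\mathcal R_n$ and $\mathcal R^\circ\triangleq\mathcal R\cap\mathcal P^\circ$.

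Put $d\triangleq m-1$ and $V\triangleq\{v\in\mathbb R^m:\sum_{\mathcal X}v=0\}$, with the Euclidean norm $|\cdot|$. Gradients are taken in $V$. Closed balls $B(q,\varepsilon)$, interiors and volumes refer to the affine hull of $\mathcal P$. Every source lies within $\sqrt m/n$ of $\mathcal R_n$, and $\#\mathcal R_n\le(n+1)^d$. We abbreviate
$$t\triangleq\frac{\log n}{n},\qquad \tau\triangleq\sqrt t .$$

The true source is $p\in\mathcal P^\circ$. An $n$-type (empirical measure) $\nu^n$ is *regular* if $|\nu^n-p|\le n^{-1/2}(\log n)^{1/4}$. **Types are assumed regular for all large $n$.** By the law of the iterated logarithm, this holds almost surely under iid sampling from $p$. In the *dynamic* case $p$ is arbitrary. In the *static* case $p\in\mathcal R^\circ$, $\nu^n=p$, and $n$ runs through the multiples of a denominator of $p$.

The $L$-divergence is $L(q\|p)\triangleq\sum_{\mathcal X}p\log q$, and $I(p\|q)\triangleq L(p\|p)-L(q\|p)$. Let $f\triangleq-L(\cdot\|p)$ and $f_n\triangleq-L(\cdot\|\nu^n)$.

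A *rare body* is a closed convex set $\mathcal Q\subset\mathcal P$ which has an interior point and does not contain $p$. It is *$k$-sided* if it is the intersection of $\mathcal P$ with $k$ half-spaces. The $L$-projection $\hat q\in\mathcal P^\circ$ is the unique minimizer of $f$ on $\mathcal Q$. Distance from it is measured by
$$\Delta_n(x)\triangleq\frac{\|x-\hat q\|_{\hat q}^2}{t},\qquad\text{where }\ \|v\|_y^2\triangleq\sum_{\mathcal X}\frac{p\,v^2}{y^2}$$
is the Hessian form of $f$ at $y$.

Let $\Omega_k(p)$ be the set of $\omega=(y,u_1,\dots,u_k)\in\mathcal P^\circ\times V^k$ such that the $u_l$ are linearly independent and $\sum_lu_l=\nabla f(y)$. Then
$$\mathcal Q_\omega\triangleq\{q\in\mathcal P:\langle u_l,q-y\rangle\ge0,\ l=1,\dots,k\}$$
is a $k$-sided rare body with $L$-projection $y$. These are the sets given by $k$ independent moment inequalities that are all *binding*, meaning that their Lagrange multipliers are positive. The multipliers have been absorbed into the $u_l$.

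The coordinates $(y,u_1,\dots,u_{k-1})$ identify $\Omega_k(p)$ with an open subset of $\mathcal P^\circ\times V^{k-1}$. A property holds for *generic* $\omega$ if it holds on a countable intersection of dense open sets. By Baire's theorem such an intersection is dense.

A *prior* $\pi$ is a Borel probability measure on $\mathcal P$, not depending on $n$. It is *positive* if it is a pmf on $\mathcal R$ with $\pi(q)>0$ for all $q\in\mathcal R$.

We fix a *quantization*, that is, Borel maps $q\mapsto q^n$ of $\mathcal P$ into itself with $|q^n-q|\le D/n$ for a constant $D$. The conditional posterior is
$$\pi_n(B\,|\,\mathcal Q)\triangleq\frac{\int 1\{q^n\in B\cap\mathcal Q\}\,e^{nL(q^n\|\nu^n)}\,\pi(dq)}{\int 1\{q^n\in\mathcal Q\}\,e^{nL(q^n\|\nu^n)}\,\pi(dq)} .$$
Rounding to a nearest $n$-source gives the probability $\pi^{\mathcal A}(q^n\in B\,|\,(q^n\in\mathcal Q)\wedge\nu^n)$ of [7]. The choice $q^n=q$ gives the ordinary posterior.

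Finally, $X\lesssim Y$ means $X\le CY$ for large $n$. Constants and $o(\cdot)$ terms may depend on $p$, $\pi$, $D$ and on objects declared fixed. They are uniform over regular types and over points that vary with $n$.

## 3. Known results on conditional concentration

In the present setting, the theorem that we sharpen reads as follows.

**General prior $L$CoLT** ([7], Sect. 4.2). *If $\pi$ is positive and $\mathcal Q$ is a rare body, then $\pi_n(B(\hat q,\varepsilon)\,|\,\mathcal Q)\to1$ for each fixed $\varepsilon>0$.*

Much more is known for regular prior densities. Brunel ([2], Theorem 4) considers iid data and a flat prior on a set given by finitely many smooth convex constraints. He finds the limiting shape of the posterior. It has width $n^{-1/2}$ along the binding constraints and width $n^{-1}$ across them. Bochkina and Green [1] had found these two scales for orthant constraints. For less regular priors, Kleijn and van der Vaart [11] obtain upper bounds on the radius from lower bounds on prior mass.

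These results are not used below, but the two scales explain what follows. Conditioning makes the posterior weigh thin plates against each other. A plate through an atom keeps the whole mass of the atom, while for most orientations it picks up very little of the surrounding mass.

## 4. The rate of conditional concentration

For a rare body $\mathcal Q$, put $h\triangleq f-f(\hat q)$ and $h_n\triangleq f_n-f_n(\hat q)$. Define
$$\mathcal C(s)\triangleq\{x\in\mathcal Q:h(x)\le s\},\qquad A_n(M)\triangleq\{q:q^n\in\mathcal C(Mt)\}.$$
The *weight* of $A\subseteq\mathcal P$ is
$$W_n(A)\triangleq\int_A1\{q^n\in\mathcal Q\}\,e^{-nh_n(q^n)}\,\pi(dq),$$
so that $\pi_n(B\,|\,\mathcal Q)=W_n(\{q:q^n\in B\})/W_n(\mathcal P)$. For large $n$, sources outside $\mathcal P^\circ$ have likelihood zero.

**Lemma 1.** *For $x\in\mathcal Q\cap\mathcal P^\circ$ we have $\langle\nabla f(\hat q),x-\hat q\rangle\ge0$ and*
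$$h(x)\ge\langle\nabla f(\hat q),x-\hat q\rangle+\tfrac12(\min p)\,|x-\hat q|^2,\tag{1}$$
$$h(x)=\langle\nabla f(\hat q),x-\hat q\rangle+\tfrac12t\,\Delta_n(x)+o(t)\quad\text{if }|x-\hat q|\lesssim\tau,\tag{2}$$
$$|h_n(x)-h(x)|=o(h(x)+t).\tag{3}$$
*The estimates are uniform over all $\mathcal Q$ whose $L$-projections lie in a fixed compact subset of $\mathcal P^\circ$.*

*Proof.* The first claim is the optimality condition at $\hat q$. Taylor's formula gives (2). It also gives (1), because $\|v\|_y^2\ge(\min p)|v|^2$.

Next, $h_n(x)-h(x)=-\sum_{\mathcal X}(\nu^n-p)\log(x/\hat q)$, and every coordinate of $x$ satisfies $0\le-\log x\le f(x)/\min p$. If $h(x)>1$, this gives $|\log(x/\hat q)|\lesssim h(x)$. If $h(x)\le1$, the coordinates are bounded away from zero, so $|\log(x/\hat q)|\lesssim|x-\hat q|\lesssim\sqrt{h(x)}$. By regularity,
$$|h_n-h|\lesssim(\log n)^{-1/4}\,\tau\,(\sqrt h+h)\lesssim(\log n)^{-1/4}(t+h).\qquad\square$$

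By (3), for fixed $M\ge0$,
$$\begin{aligned}W_n(A)&\ge n^{-M-o(1)}\pi(A)&&\text{if }A\subseteq A_n(M),\\ W_n(A)&\le n^{-M+o(1)}\pi(A)&&\text{if }h(q^n)\ge Mt\text{ whenever }q\in A,\ q^n\in\mathcal Q.\end{aligned}\tag{4}$$
The second bound always applies with $M=0$.

Say that *$L$CoLT holds with constant $\gamma$* if $\pi_n(\Delta_n\le c\,|\,\mathcal Q)\to1$ for every $c>\gamma$.

**Lemma 2.** *Fix $\mathcal Q$ and $\gamma\ge0$. Suppose that for all fixed $0<\delta<M$,*
$$\pi(A_n(\delta))\gtrsim n^{-d-2}\qquad\text{and}\qquad\pi(A_n(\delta))\ge n^{-\gamma/2-o(1)}\pi(A_n(M)).$$
*Then $L$CoLT holds with constant $\gamma$.*

*Proof.* Let $c>\gamma$, $M=d+4$ and $\delta<\min\{1,(c-\gamma)/2\}$. By (4), $W_n(\mathcal P)\ge n^{-\delta-o(1)}\pi(A_n(\delta))$. The complement of $A_n(M)$ has weight at most $n^{-M+o(1)}$.

If $q\in A_n(M)$ and $\Delta_n(q^n)>c$, then $h(q^n)\ge(c/2-o(1))t$ by (1) and (2). These $q$ have weight at most $n^{-c/2+o(1)}\pi(A_n(M))$. By the hypotheses, both weights are $o(W_n(\mathcal P))$. $\square$

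**Lemma 3.** *Fix $\mathcal Q$ and $0<\delta<M$. Let $R\triangleq\max\{|x-\hat q|:x\in\mathcal C(\delta t)\}$ and $v_n\triangleq\operatorname{vol}\mathcal C(\delta t)$, and let $n\le2^j<2n$.*

(a) *$t\lesssim R\lesssim\tau$ and $\operatorname{diam}A_n(M)\lesssim R$.*

(b) *$v_n\gtrsim Rt^{d-1}$. If $\mathcal Q$ is $k$-sided with $k<d$, then $v_n\gtrsim\tau^{d+k}$.*

(c) *$\operatorname{vol}A_n(\delta)\gtrsim v_n$ and $\#(A_n(\delta)\cap\mathcal R_{2^j})\gtrsim n^dv_n$.*

*Proof.* (a) Take a closed ball in $\mathcal Q\cap\mathcal P^\circ$ and shrink it towards $\hat q$. Since $h$ is convex and $h(\hat q)=0$, the set $\mathcal C(\delta t)$ contains a ball $B(z,2\varepsilon t)$ with $\varepsilon>0$ fixed. So $R\gtrsim t$, and $R\lesssim\tau$ by (1). Convexity also gives $\mathcal C(Mt)-\hat q\subseteq(M/\delta)(\mathcal C(\delta t)-\hat q)$. Hence $\operatorname{diam}A_n(M)\le2MR/\delta+2D/n$.

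(b) The convex set $\mathcal C(\delta t)$ contains this ball and a segment of length $R$. It therefore contains half their Minkowski sum, which has volume $\gtrsim Rt^{d-1}$.

If $\mathcal Q$ is $k$-sided, there is a subspace $T\subset V$ of dimension $d-k$ such that $\hat q+v\in\mathcal Q$ for all small $v\in T$. Then $\nabla f(\hat q)\perp T$ and $h(\hat q+v)=O(|v|^2)$ on $T$. So the segment may be replaced by a $(d-k)$-dimensional disc of radius $\gtrsim\tau$. This gives $v_n\gtrsim\tau^{d-k}t^k=\tau^{d+k}$.

(c) The set $\mathcal C'=\frac12(z+\mathcal C(\delta t))$ has volume $2^{-d}v_n$, and its $\varepsilon t$-neighbourhood lies in $\mathcal C(\delta t)$. For large $n$, its $\sqrt m/n$-neighbourhood therefore lies in $A_n(\delta)$. This gives the first claim. It also shows that the balls of radius $\sqrt m/n$ centred at the points of $A_n(\delta)\cap\mathcal R_{2^j}$ cover $\mathcal C'$, which gives the second. $\square$

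### 4.1 An optimal prior

We make every atom pass a part of its mass to its neighbours, at all scales. For $a\in\mathcal R$ and integers $0\le i\le j$, let
$$H^0_{ij}(a)\triangleq\{b\in\mathcal R_{2^j}:|b-a|\le2^{1-i}\}.$$
For $r,a\in\mathcal R^\circ$, let
$$H^r_{ij}(a)\triangleq\{b\in H^0_{ij}(a):|\langle\nabla_aL(a\|r),b-a\rangle|\le j^22^{-j}\}.$$
For $a\notin\mathcal R^\circ$ put $H^r_{ij}(a)\triangleq H^0_{ij}(a)$. Replace any of these sets that is empty by $\{a\}$.

Let $U(H)$ be the uniform pmf on $H$, and fix a strictly positive pmf $\beta$ on $\{0\}\cup\mathcal R^\circ$. Define a Markov kernel on $\mathcal R$ by
$$K(a,\cdot)\triangleq\frac1Z\sum_r\sum_{0\le i\le j}\frac{\beta(r)\,U(H^r_{ij}(a))}{(j+2)\log^2(j+2)\,(j-i+1)^2},$$
where $Z<\infty$ is the sum of the coefficients. Finally, let
$$\pi^0\triangleq\sum_{N\ge1}\frac{U(\mathcal R_N)}{N(N+1)},\qquad\pi^*\triangleq\sum_{s\ge0}2^{-s-1}\pi^0K^s .$$
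Then $\pi^*$ is a positive prior which does not depend on the quantization, and
$$\pi^*=\tfrac12\pi^0+\tfrac12\pi^*K.\tag{5}$$

#### 4.1.1 Static case

**Static sharp $L$CoLT.** *Let $\pi=\pi^*$ and $p\in\mathcal R^\circ$. For every rare body, $L$CoLT holds with constant $m-3$. For every $k$-sided rare body, $1\le k\le m-2$, it holds with constant $k-1$.*

*Proof.* We verify the hypotheses of Lemma 2, in the notation of Lemma 3. The set $G\triangleq A_n(\delta)\cap\mathcal R_{2^j}$ is non-empty, so $\pi^*(G)\ge\frac12\pi^0(G)\gtrsim n^{-d-2}$. By (5),
$$\pi^*(A_n(\delta))\ge\tfrac12\,\pi^*(A_n(M))\inf_{a\in A_n(M)\cap\mathcal R}K(a,G).\tag{6}$$
Choose $i$ so that $2^{1-i}$ is of order $R$ and exceeds $\operatorname{diam}A_n(M)$. Since $R\to0$ and $nR\to\infty$, we have $0\le i\le j$ for large $n$. Let $a\in A_n(M)\cap\mathcal R$. Then $G\subseteq H^0_{ij}(a)$.

For $b\in G$ we have $|f(b)-f(a)|\lesssim t$ and $|b-a|^2\lesssim t$. Taylor's formula gives $|\langle\nabla f(a),b-a\rangle|\lesssim t=o(j^22^{-j})$. Thus $G\subseteq H^p_{ij}(a)$ for large $n$.

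Since $\hat q\ne p$, we have $|\nabla f(a)|\gtrsim1$. So $H^p_{ij}(a)$ lies in a ball of radius $\lesssim R$ and in a slab of width $\lesssim j^22^{-j}$. Its points are $2^{-j}$-separated, whence $\#H^p_{ij}(a)\lesssim j^2(nR)^{d-1}$. Its coefficient in $K$ is $\gtrsim j^{-4}$. Therefore
$$K(a,G)\gtrsim j^{-6}\,n\,v_n/R^{d-1}.$$
By Lemma 3, $nv_n/R^{d-1}\gtrsim nt\,(t/R)^{d-2}\gtrsim\tau^{d-2}$. In the $k$-sided case, $nv_n/R^{d-1}\gtrsim n\tau^{k+1}\ge\tau^{k-1}$. Since $j=n^{o(1)}$ and $\tau=n^{-1/2+o(1)}$, (6) and Lemma 2 prove both claims. $\square$

#### 4.1.2 Dynamic case

**Dynamic sharp $L$CoLT.** *Let $\pi=\pi^*$ and $p\in\mathcal P^\circ$. For every rare body, $L$CoLT holds with constant $m-2$. For every $k$-sided rare body, $1\le k\le m-2$, it holds with constant $k$.*

*Proof.* Up to the inclusion $G\subseteq H^0_{ij}(a)$, the preceding proof did not use that $p$ is rational. Since $\#H^0_{ij}(a)\lesssim(nR)^d$, we get $K(a,G)\gtrsim j^{-4}v_n/R^d$. By Lemma 3, $v_n/R^d\gtrsim(t/R)^{d-1}\gtrsim\tau^{d-1}$. In the $k$-sided case, $v_n/R^d\gtrsim\tau^k$. Apply (6) and Lemma 2. $\square$

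Without conditioning, the same prior obeys a faster Law of Large Numbers for Sources.

**Dynamic $L$LLN with a rate.** *Let $p\in\mathcal P^\circ$ and $c>1$. Then*
$$\pi^*_n\big(\{x:nI(\nu^n\|x)\le c\log\log n\}\,\big|\,\mathcal P\big)\to1 .$$

*Proof.* Now take $\sqrt n\le2^j<2\sqrt n$, and $b\in\mathcal R_{2^j}$ with $|b-\nu^n|\le\sqrt{m/n}$. For $a\in\mathcal R$ put $z(a)=nI(\nu^n\|a^n)$. The likelihood of $a^n$ is proportional to $e^{-z(a)}$, and $z(b)\lesssim1$.

Let $i\le j$ be the largest integer with $|a-b|\le2^{1-i}$. Then $i\ge0$, and by Pinsker's inequality
$$2^{j-i}\le1+2^j|a-b|\lesssim1+\sqrt{z(a)}.$$
As $\#H^0_{ij}(a)\lesssim2^{(j-i)d}$ and $j-i+1\le2^{j-i}$, (5) gives
$$\pi^*(b)\gtrsim\frac1{j\log^2j}\sum_a\pi^*(a)\big(1+\sqrt{z(a)}\big)^{-d-2}.$$
Hence the posterior probability of $\{z>z_0\}$ is
$$\lesssim j\log^2j\ \sup_{z>z_0}(1+\sqrt z)^{d+2}e^{-z}.$$
This tends to zero for $z_0=c\log\log n$. $\square$

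### 4.2 General prior

No positive prior improves on the constants of the two sharp $L$CoLT's. In fact, the converse needs only that the atoms of the prior be dense.

**Converse $L$CoLT.** *Let $1\le k\le m-2$, let the atoms of $\pi$ be dense in $\mathcal P$, and let $\mathcal N\subseteq\mathbb N$ be infinite. Assume one of the following:*

1) *$\gamma=k-1\ge1$, and $p\in\mathcal P^\circ$ is arbitrary;*

2) *$\gamma=k$, and $p\in\mathcal P^\circ$ lies outside a Lebesgue null set determined by $\pi$ and $k$.*

*Then for generic $\omega\in\Omega_k(p)$ there are $n_j\to\infty$ in $\mathcal N$ and sources $b_j\in\mathcal Q_\omega$ such that, for every sequence of regular types,*
$$\pi_{n_j}(\{b_j\}\,|\,\mathcal Q_\omega)\to1\qquad\text{and}\qquad\Delta_{n_j}(b_j)\to\gamma .$$

The $n_j$ and $b_j$ do not depend on the data. So under iid sampling, concentration with a constant below $\gamma$ fails even in probability.

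The proof uses two lemmas. The first tilts $\mathcal Q_\omega$ so that a given point stays just inside it while the $L$-projection slides away.

**Lemma 4.** *Let $1\le k\le m-2$. Fix $\omega_0=(a,u_1,\dots,u_k)\in\Omega_k(p)$ and $c>0$. For large $n$ there are non-empty open sets $O_n\subset\Omega_k(p)$, lying within $O(\tau)$ of $\omega_0$, with the following properties, uniformly in $\omega=(y,u'_1,\dots,u'_k)\in O_n$ and for $\mathcal Q=\mathcal Q_\omega$.*

(a) *If $q\in B(a,1/n)$, then $q^n\in\mathcal Q$, $\langle\nabla f(y),q^n-y\rangle\lesssim1/n$ and $\Delta_n(q^n)=c+o(1)$. Consequently $h(q^n)=(c/2+o(1))t$.*

(b) *If $q\in A_n(k)$, then $|q-a|\lesssim\tau$ and $|\langle u_l,q-a\rangle|\lesssim t$ for all $l$.*

*Proof.* Since $k<d$, there is $v\in V$ orthogonal to all the $u_l$ with $\|v\|_a^2=c$. Put $g=\nabla f(a)=\sum_lu_l\ne0$ and $\lambda=(D+1)(1+\max_l|u_l|)$. For $w=\tau v+\theta g$ with $|\theta|\le\tau$,
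$$\langle\nabla f(a-w),w\rangle=\theta|g|^2+O(t).$$
By the intermediate value theorem, this equals $2k\lambda/n$ for some $\theta=O(t)$. With that $\theta$, set $y=a-w$ and
$$u'_l=u_l+\Big(\frac{2\lambda}n-\langle u_l,w\rangle\Big)\frac w{|w|^2}\quad(l<k),\qquad u'_k=\nabla f(y)-\sum_{l<k}u'_l .$$
Then $\langle u'_l,a-y\rangle=2\lambda/n$ for all $l\le k$. Since $\langle u_l,w\rangle=O(t)$ and $|w|$ is of order $\tau$, we have $u'_l=u_l+O(\tau)$ for all $l\le k$. In particular, the $u'_l$ are independent for large $n$.

So for a large fixed $C_0$, the conditions
$$|a-y-\tau v|<C_0t,\qquad|u'_l-u_l|<C_0\tau,\qquad\frac\lambda n<\langle u'_l,a-y\rangle<\frac{3\lambda}n\quad(l\le k)$$
define a non-empty open subset $O_n$ of $\Omega_k(p)$. Now let $\omega$ be any point of $O_n$.

(a) Here $|q^n-a|\le(D+1)/n$. Hence $0<\langle u'_l,q^n-y\rangle<4\lambda/n$ for all $l$, and $q^n-y=\tau v+O(t)$. This gives the first three claims, and (2) gives the last.

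(b) By (1), $|q^n-y|\lesssim\tau$ and $0\le\langle u'_l,q^n-y\rangle\le kt$. So $|q-a|\lesssim\tau$, and each term on the right of
$$\langle u_l,q-a\rangle=\langle u'_l,q^n-y\rangle-\langle u'_l,a-y\rangle+\langle u'_l,q-q^n\rangle+\langle u_l-u'_l,q-a\rangle$$
is $O(t)$. $\square$

The second lemma lets us choose the orientation of the constraints.

**Lemma 5.** *Let $E\subset\mathcal P^\circ$ be countable and dense. For each $a\in E$, let $Z_a\subseteq V^k$ be a set of full measure which does not depend on $p$. Then for almost every $p$, the points $(a,u)\in\Omega_k(p)$ with $a\in E$ and $u\in Z_a$ are dense in $\Omega_k(p)$. If membership in each $Z_a$ does not depend on $u_k$, this holds for every $p\in\mathcal P^\circ$.*

*Proof.* For fixed $a$, the vector $\nabla f(a)$ is the orthogonal projection of $-p/a$ on $V$. This is an affine function of $p$. It is injective, because if $(p-p')/a$ is constant then $p=p'$. Therefore
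$$(p,u_1,\dots,u_{k-1})\mapsto\Big(u_1,\dots,u_{k-1},\nabla f(a)-\sum_{l<k}u_l\Big)$$
is an injective affine map between spaces of dimension $kd$. By Fubini's theorem, for almost every $p$ the image lies in $Z_a$ for almost every $(u_1,\dots,u_{k-1})$. If $u_k$ is irrelevant, this is true for every $p$. Since $E$ is countable and dense, the claims follow. $\square$

For $a\in\mathcal P^\circ$, $u\in V^k$, an integer $1\le\gamma\le k$ and $q\ne a$, put
$$\varphi_\gamma(q)\triangleq\max_{l\le\gamma}\frac{|\langle u_l,q-a\rangle|}{|q-a|}.$$
For fixed $q$, the condition $\varphi_\gamma(q)\le\varepsilon$ confines each of $u_1,\dots,u_\gamma$ to a slab of width $2\varepsilon$. Hence, for every ball $Y\subset V^k$ and every Borel set $A$,
$$\int_Y\pi\{q\in A\setminus\{a\}:\varphi_\gamma(q)\le\varepsilon\}\,du\le C_Y\,\varepsilon^\gamma\,\pi(A).\tag{7}$$

*Proof of the Converse $L$CoLT.* Let $E$ be the set of atoms in $\mathcal P^\circ$, and let $a\in E$. Apply (7) with $\varepsilon=2^{-i}$, $i\in\mathbb N$, then Markov's inequality and the Borel–Cantelli lemma. For almost every $u$ we obtain
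$$\pi\{q\ne a:\varphi_\gamma(q)\le\varepsilon\}=O\big(\varepsilon^\gamma\log^2(1/\varepsilon)\big)\qquad(\varepsilon\to0).\tag{8}$$
If $\gamma=k-1$, this condition does not involve $u_k$. By Lemma 5, in both cases of the theorem, the points $\omega_0=(a,u)$ with $a\in E$ that satisfy (8) are dense in $\Omega_k(p)$.

Fix such an $\omega_0$ and $c\in(0,\gamma)$. Take $O_n$ from Lemma 4 and put $b=a^n$. We claim that
$$\pi_n(\{b\}\,|\,\mathcal Q_\omega)\to1\quad\text{uniformly over }\omega\in O_n\text{ and regular types}.\tag{9}$$
By Lemma 4(a) and (4),
$$W_n(\{a\})=\pi(a)\,e^{-nh_n(b)}\ge n^{-c/2-o(1)}.$$
Put $\varrho=n^{-1/2}/\log n$. Three sets cover all $q\ne a$.

*The complement of $A_n(k)$.* By (4), it has weight at most $n^{-k+o(1)}$.

*The points $q\in A_n(k)$ with $|q-a|>\varrho$.* By Lemma 4(b), they satisfy $\varphi_\gamma(q)\lesssim t/\varrho=n^{-1/2}\log^2n$. By (8) and (4), their weight is at most $n^{-\gamma/2+o(1)}$.

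*The points with $0<|q-a|\le\varrho$.* Suppose that $x=q^n\in\mathcal Q_\omega$. We have $|x-b|\le2\varrho$ and $\nabla f_n(b)=\nabla f(y)+O(\tau)$. By convexity of $f_n$,
$$f_n(x)-f_n(b)\ge\langle\nabla f(y),x-y\rangle-\langle\nabla f(y),b-y\rangle-O(\tau\varrho)\ge-\frac Cn .$$
Here the first scalar product is non-negative, the second is $O(1/n)$ by Lemma 4(a), and $\tau\varrho=o(1/n)$. So these points have weight at most
$$e^C\,\pi\big(B(a,\varrho)\setminus\{a\}\big)\,e^{-nh_n(b)},$$
and the middle factor tends to zero.

All three weights are $o(W_n(\{a\}))$, which proves (9).

For $j\in\mathbb N$, consider the $\omega$ for which there are $n\in\mathcal N$ with $n\ge j$, and $b\in\mathcal Q_\omega$, such that
$$|\Delta_n(b)-\gamma|<1/j\qquad\text{and}\qquad\pi_n(\{b\}\,|\,\mathcal Q_\omega)>1-1/j\ \text{ for every regular $n$-type}.$$
Let $\mathcal U_j$ be the interior of this set. Take $c=\gamma-1/(2j)$. By (9) and Lemma 4(a), $\mathcal U_j\supseteq O_n$ for all large $n\in\mathcal N$, so $\omega_0$ lies in the closure of $\mathcal U_j$. As the points $\omega_0$ are dense, $\mathcal U_j$ is dense. Every $\omega\in\bigcap_j\mathcal U_j$ has the required property. $\square$

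Table 1 combines the Converse with Section 4.1. For the static column, take $\mathcal N$ to be the multiples of a denominator of $p$. For the last row, take $k=m-2$.

**Table 1.** The least $\gamma\ge0$ such that, under some positive prior, $L$CoLT holds with constant $\gamma$ for all the indicated sources and sets.

| Sets | Static case, $p\in\mathcal R^\circ$ | Dynamic case, $p\in\mathcal P^\circ$ |
|---|---|---|
| $k$-sided rare bodies, $1\le k\le m-2$ | $k-1$ | $k$ |
| all rare bodies | $m-3$ | $m-2$ |

The Static sharp $L$CoLT shows that the null set in case 2) of the Converse cannot be removed. The next result shows that "generic" cannot be replaced by "almost every".

**Proposition.** *Let $\pi=\pi^*$, $p\in\mathcal P^\circ$ and $1\le k\le m-2$. For Lebesgue almost every $\omega\in\Omega_k(p)$, $L$CoLT holds for $\mathcal Q_\omega$ with constant $0$.*

*Proof.* Let $n\le2^j<2n$ and $s=j2^{-j}$. Since $H^0_{0j}(a)=\mathcal R_{2^j}$ for all $a$, (5) and Lemma 3 give $\pi^*(A_n(\delta))\gtrsim j^{-4}\tau^{d+k}$.

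Fix $M\in\mathbb N$ and a compact $F\subset\Omega_k(p)$. By (1), for $\omega\in F$ the set $A_n(M)$ lies in
$$S_j(\omega)=\{q:|q-y|\le C\sqrt s,\ \ |\langle u_l,q-y\rangle|\le Cs\ \text{ for }l\le k\}.$$
Fix $q,u_1,\dots,u_{k-1}$, and consider the $y$ for which $\omega\in F$ and $q\in S_j(\omega)$. Among them $u_k$ varies by $O(\sqrt s)$. Freezing $u_k$ at one of its values therefore changes $\langle u_k,q-y\rangle$ by $O(s)$. So these $y$ have volume $O(s^{(d+k)/2})$, and by Fubini's theorem
$$\int_F\pi^*(S_j(\omega))\,d\omega=O(s^{(d+k)/2}).$$
By Markov's inequality and the Borel–Cantelli lemma, almost every $\omega\in F$ has $\pi^*(S_j(\omega))\le j^2s^{(d+k)/2}$ for all large $j$. For such $\omega$, $\pi^*(A_n(M))\lesssim j^2\tau^{d+k}$. Let $M$ run through $\mathbb N$ and $F$ through an exhausting sequence, and apply Lemma 2. $\square$

### 4.3 Priors without atoms

The *lower local dimension* of $\pi$ at $a$ is $\liminf_{\varepsilon\to0}\log\pi(B(a,\varepsilon))/\log\varepsilon$. It is zero at an atom.

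**Continuous prior $L$CoLT.** *Let $0<\sigma<k\le m-2$.*

(a) *Suppose that $\pi$ has lower local dimension at most $\sigma$ at a dense set of points. Then for almost every $p$ and generic $\omega\in\Omega_k(p)$ there are $n_j\to\infty$ such that $\pi_{n_j}(\Delta_{n_j}\le c\,|\,\mathcal Q_\omega)\to0$, for every $c<k-\sigma$ and every sequence of regular types.*

(b) *The prior with density proportional to $\sum_{r\in\mathcal R^\circ}\beta(r)|q-r|^{\sigma-d}$ satisfies the hypothesis of* (a)*. Under it, $L$CoLT holds with constant $k-\sigma$ for all $p\in\mathcal P^\circ$ and all $\mathcal Q_\omega$, $\omega\in\Omega_k(p)$.*

*Proof.* (a) Let $E\subset\mathcal P^\circ$ be a countable dense set of points of lower local dimension at most $\sigma$. Fix $a\in E$ and a rational $s\in(\sigma,k)$, and put $\mu_n=\pi(B(a,1/n))$. The sequence $n^s\mu_n$ is unbounded. So for infinitely many $n$ it exceeds $1$ and all its earlier terms. For these $n$, with $N=\lfloor\sqrt n/\log n\rfloor$,
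$$\mu_n\ge n^{-s},\qquad\mu_N\le(n/N)^s\mu_n=n^{s/2+o(1)}\mu_n .$$
Let
$$T_n=\{q\in B(a,1/N)\setminus\{a\}:\varphi_k(q)\le n^{-1/2}\log n\}.$$
By (7) and Fatou's lemma, for almost every $u$ the ratio $\pi(T_n)/[(n^{-1/2}\log n)^k\mu_N]$ is bounded along an infinite subset of these $n$. Along that subset,
$$\mu_n\ge n^{-s}\qquad\text{and}\qquad\pi(T_n)\le n^{-(k-s)/2+o(1)}\mu_n.\tag{10}$$
Let $Z_a$ consist of the $u$ for which such a subset exists for every rational $s\in(\sigma,k)$. By Lemma 5, for almost every $p$ the corresponding points $\omega_0=(a,u)$ are dense in $\Omega_k(p)$.

Fix such an $\omega_0$ and $0<c'<k-\sigma$. Choose $c$ and a rational $s>\sigma$ with $c'<c<k-s$. Let $n$ run through the subset where (10) holds, and let $\omega\in O_n$, with $O_n$ from Lemma 4.

By Lemma 4(a), $W_n(\mathcal P)\ge n^{-c/2-o(1)}\mu_n$. The complement of $A_n(k)$ has weight at most $n^{-k+o(1)}$. This is $o(W_n(\mathcal P))$, because $c/2+s<k$.

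Now let $q\in A_n(k)$ and $\Delta_n(q^n)\le c'$. Since $\Delta_n(a^n)=c+o(1)$, we have $|q-a|\gtrsim\tau$. Lemma 4(b) then gives $\varphi_k(q)\lesssim\tau$ and $|q-a|\lesssim\tau$, so $q\in T_n$ for large $n$. By (4) and (10), $W_n(T_n)=o(W_n(\mathcal P))$. Thus $\pi_n(\Delta_n\le c'\,|\,\mathcal Q_\omega)\to0$ uniformly on $O_n$.

For $j\ge2$, let $\mathcal U_j$ be the interior of the set of $\omega$ such that, for some $n\ge j$ and every regular $n$-type,
$$\pi_n\big(\Delta_n\le(1-1/j)(k-\sigma)\,\big|\,\mathcal Q_\omega\big)<1/j .$$
We have shown that each $\omega_0$ lies in the closure of $\mathcal U_j$. So $\mathcal U_j$ is dense, and the claim holds on $\bigcap_j\mathcal U_j$.

(b) The density is integrable and bounded away from zero. At $r\in\mathcal R^\circ$, the mass of $B(r,\varepsilon)$ is at least a constant times $\varepsilon^\sigma$ for small $\varepsilon$. So the hypothesis of (a) holds.

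Fix $\omega$ and $0<\delta<M$, and let $P$ be the orthogonal projection on the span of the $u_l$. By (1),
$$A_n(M)\subseteq\{q:|q-y|\le C\tau,\ |P(q-y)|\le Ct\}.$$
Together with Lemma 3, this shows that $A_n(\delta)$ and $A_n(M)$ both have volume of order $\tau^{d+k}$. The first hypothesis of Lemma 2 follows. For the second, it suffices to show that, uniformly in $r$,
$$\int_{A_n(\delta)}|q-r|^{\sigma-d}\,dq\gtrsim\tau^{k-\sigma}\int_{A_n(M)}|q-r|^{\sigma-d}\,dq.\tag{11}$$

If $|r-y|\ge2C\tau$, the integrand varies by a bounded factor on $A_n(M)$, and (11) follows. Otherwise the left side is $\gtrsim\tau^{\sigma-d}\tau^{d+k}=\tau^{\sigma+k}$. On the right, integrate first over the $d-k$ directions of $\ker P$. Since $\sigma<k$, this gives at most a constant times $|P(q-r)|^{\sigma-k}$. Since $\sigma>0$, the integral of this function over any $k$-dimensional ball of radius $Ct$ is $\lesssim t^\sigma=\tau^{2\sigma}$. This proves (11). $\square$

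## 5. Application to the choice of a source and to Gibbs conditioning

1\. The $\beta$-problem of [7] asks for an $n$-source in $\mathcal Q$, given $\nu^n$. Let the quantization be rounding to $\mathcal R_n$. One may choose the $n$-source of maximal posterior probability, or approximate the $L$-projection $\hat q_n$ of $\nu^n$ on $\mathcal Q$. The two choices have the same limit [7], [9].

They need not agree on the scale $n^{-1/2}$ of the sampling error. Since $h_n(\hat q_n)\le0$, (3) and (1) give $|\hat q_n-\hat q|=o(\tau)$. In the setting of the Converse, the most probable source at time $n_j$ is eventually $b_j$, and
$$n_j\,\|b_j-\hat q_{n_j}\|^2_{\hat q}=(\gamma+o(1))\log n_j .$$
Under every positive prior this happens already for three letters and one moment inequality, for almost every $p$ and a generic inequality.

2\. Gibbs conditioning asks how many further letters may be treated as an iid sample from the projection. For a block length $N=N_n\ge1$, let $\epsilon_n$ be the total variation distance between $\hat q^{\otimes N}$ and the predictive law $\int x^{\otimes N}\pi_n(dx\,|\,\mathcal Q)$.

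**Gibbs Conditioning Principle for Sources.**

(a) *If $N_n=o(n/\log n)$, then under $\pi^*$ we have $\epsilon_n\to0$ for every $p\in\mathcal P^\circ$ and every rare body.*

(b) *If $N_n$ is not $o(n/\log n)$, then under any prior with dense atoms we have $\limsup\epsilon_n>0$ for almost every $p$ and for $\mathcal Q_\omega$ with generic $\omega\in\Omega_1(p)$.*

*Proof.* Let $\rho=\sum_{\mathcal X}\sqrt{x\hat q}$ be the Hellinger affinity. The total variation distance between $x^{\otimes N}$ and $\hat q^{\otimes N}$ lies between $1-\rho^N$ and $\sqrt{1-\rho^{2N}}$. Since $\hat q\in\mathcal P^\circ$, the quantity $1-\rho$ is of the same order as $|x-\hat q|^2$, hence as $t\Delta_n(x)$.

In (a), the distance therefore tends to zero uniformly on $\{\Delta_n\le m\}$. By the Dynamic sharp $L$CoLT, the posterior probability of this set tends to one.

In (b), choose an infinite $\mathcal N$ on which $N_nt$ is bounded away from zero, and apply case 2) of the Converse with $k=1$. Along $n_j$, the predictive law is within $o(1)$ of $b_j^{\otimes N}$. Since $\Delta_{n_j}(b_j)\to1$, the distance of $b_j^{\otimes N}$ from $\hat q^{\otimes N}$ stays bounded away from zero. $\square$

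## 6. EndNotes

1) The setting, including the static and dynamic cases and the quantized prior on $\mathcal R$, comes from [7]. Exponential decay of posteriors is also studied in [4], [6], [8] and [9]. Convergence speeds for countable Bernoulli classes which contain the true source are studied in [15]. We know of no earlier lower bound on the conditional radius that covers all positive priors, and of no earlier determination of the constants.

2) That an atom can outweigh a smooth density up to distance $\sqrt{\log n/n}$ is the Jeffreys–Lindley effect [13]. In model selection, Yang [17] showed that consistency forces some loss of rate. Van der Pas and Grünwald [14] reduced the loss in squared error to a factor $\log\log n$, using weights spread over dyadic scales. The $L$LLN above rests on the same idea. The new point is that, after conditioning by a rare set, no choice of weights removes the full logarithm in the dynamic case.

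3) Several tools are borrowed. The series defining $\pi^*$ is the iteration of Rubio de Francia [16]. The averaging in (7) is the one used in Kaufman's proof of Marstrand's projection theorem [10]. Category arguments for Bayesian inconsistency go back to Freedman [5].

4) The closest geometric work is that of Kovalev, Maldonado and Wu [12], on measures which give comparable mass to congruent intersecting boxes of any shape. They show that such a measure on $\mathbb R^d$ vanishes on sets of zero $(d-1)$-dimensional measure, and that $|x|^{\sigma-d}\,dx$ is such a measure exactly when $\sigma>d-1$. Sections 4.2 and 4.3 measure the statistical cost of a failure of this property.

5) Our assumptions are narrower than those stated in [7]. The quantization moves points by $O(1/n)$, the types are regular, $p$ has full support, and $\mathcal Q$ has an interior point. In particular, linear families, which may contain no $n$-source at all, are not covered. We also leave open the second-order term of the optimal radius.
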